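# Correcting a Privately Informed Expert: The Minimax Regret of Human-AI Recourse Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Physicians know things about each patient that no algorithm sees, and they also misweight the features that the algorithm does see. We study recourse bandits in which both are true. Each patient has an arbitrary bounded reward function on an arbitrary set of feasible treatments and recourses, and both are hidden from the AI. The expert perceives the reward up to a bias that is linear in $d$ recorded features. The AI announces a correction, the expert decides, and the AI observes the decision and a noisy outcome. Regret is measured against the best option for each individual patient. The expert alone, the AI alone, and any rule that selects between their proposals can all have linear regret. We prove that the minimax regret of the team is $\tilde\Theta(\min\{T,d\sqrt T\})$ when the patients are fixed in advance, which is the rate of an ordinary linear bandit. When the patients are chosen adaptively, it is $\tilde\Theta(\min\{T,d^{3/2}\sqrt T\})$. Both rates are attained in polynomial time.

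## 1 Introduction

Consider a physician who must choose a treatment together with a *recourse*, that is, a change to the patient's mutable features such as diet or exercise. During the visit she learns which changes this patient can sustain and how he is likely to respond. Little of this reaches the medical record. Her judgment also has systematic errors, such as giving too little weight to salt intake. An AI could detect these errors from many outcomes, but it cannot see what she sees. Empirical studies of physicians find both private information and systematic misweighting (Abaluck et al., 2016; Mullainathan and Obermeyer, 2022).

Cao, Gao and Keyvanshokooh (2024) introduced recourse bandits and the human-AI algorithm HR-Bandit. In each round it implements either the AI's proposal or the expert's, and under regularity conditions its regret bound matches the better of their separate bounds. Their rewards are linear, and every recourse in a known set is carried out. They leave nonlinear rewards and noncompliance open.

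We ask whether the team can learn what *neither member can learn alone*. Selecting between proposals cannot do this in general (Proposition 1). We therefore let the AI announce a *correction* to the expert's valuations, and let the expert decide. The reward may then be any bounded function, and may change arbitrarily from one patient to the next. Only the expert's error has a parametric form.

The difficulty is that the expert selects on information that also drives the outcome. Regressing outcomes on decisions is therefore biased. A randomized correction is not a valid instrument either, because changing the decision changes the hidden part of the reward. We give an identity that cancels this hidden part exactly, using only the observed decisions.

Our main contributions are as follows.

1. **Oblivious patients.** For every sequence of patients fixed in advance, we obtain regret $\tilde O(d\sqrt T)$ against the per-patient optimum (Theorem 2). Arbitrary nonlinear rewards and hidden feasible sets thus cost only logarithmic factors over a linear bandit.
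2. **Adaptive patients.** A simpler algorithm has regret $\tilde O(d^{3/2}\sqrt T)$ even if patients are chosen adaptively (Theorem 1).
3. **Optimality.** Both rates are optimal up to logarithms among all algorithms, including those that announce arbitrary nonlinear corrections (Theorem 3).

The upper bounds tolerate a bias that is only approximately linear. They require no smoothness, no diversity of contexts, and no lower bound on how strongly decisions respond to corrections.

## 2 Related Work

**Algorithmic Recourse**: Recourse was first studied for fixed classifiers (Wachter et al., 2017; Ustun et al., 2019). Cao et al. (2024) brought it online. In our model the AI does not know which recourses a patient can carry out.

**Contextual Bandits**: Linear bandits have minimax regret $\tilde\Theta(d\sqrt T)$ (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020). The closest regret bound to ours is that of Krishnamurthy et al. (2018). They retain this rate under an arbitrary hidden additive term, provided that it is *the same for all actions* and the action set is visible. We remove both conditions. Instrumental-variable bandits (Kallus, 2018; Della Vecchia and Basu, 2023) identify effects through a valid and relevant instrument. Harris et al. (2022) observed that a published linear score is such an instrument when agents best respond and their hidden outcome term does not depend on their response. That condition fails here.

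With exactly linear rewards, announcing a linear correction amounts to one linear optimization call. Thompson sampling then gives $\tilde O(d^{3/2}\sqrt T)$ regret (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). A recent preprint (arXiv:2612.40460) obtains $O(d\sqrt T)$ for a fixed action set.

**Human-AI Collaboration**: Learning to defer (Madras et al., 2018) and HR-Bandit choose who decides. Wang et al. (2022) use the expert's unaided action as a feature. Bordt and von Luxburg (2022) let a privately informed human decide after receiving advice. They compete with finite policy classes, with bounds polynomial in the number of machine policies. Our expert follows the selection model of Roy (1951), with a bias. For binary decisions, such biases are identified from the outcomes of marginal cases (Heckman and Vytlacil, 2005; Arnold et al., 2018). Lemma 1 is a multivariate counterpart of this outcome test.

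**Techniques**: Lemma 1 combines the envelope theorem (Milgrom and Segal, 2002) with the sphere-to-ball identity of Flaxman et al. (2005). The convex-analytic view of randomized exploration follows Abeille and Lazaric (2017). Summing Hessian estimates into a precision matrix follows Lattimore and György (2023), and layering for independence goes back to Auer (2002). Lemma 3 adapts the method of Tropp (2011). Hiding a point behind a ball is a classical device in oracle lower bounds (Brieden et al., 2001).

## 3 Recourse Bandits with a Privately Informed Expert

### 3.1 Model

An *option* is a treatment together with a recourse. We identify it with its recorded feature vector $x\in\mathbb R^d$, which may depend on the patient's context. Patient $t$ comes with:

- a nonempty compact set $\mathcal X_t$ of feasible options in the unit ball;
- a reward function $r_t:\mathcal X_t\to[-1,1]$;
- the expert's perceived reward $\tilde r_t:\mathcal X_t\to\mathbb R$, which is upper semicontinuous.

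The AI sees none of these. It announces an upper semicontinuous correction $s_t:\mathbb R^d\to\mathbb R$, and the expert chooses
$$x_t\in\arg\max_{x\in\mathcal X_t}\ \tilde r_t(x)+s_t(x).$$
The AI observes $x_t$ and $y_t=r_t(x_t)+\xi_t$. The noise $\xi_t$ is drawn afresh from a centered 1-sub-Gaussian law that depends only on the patient and $x_t$. Ties are broken by a measurable rule that is part of the patient's description.

**Assumption 1 (Approximately Linear Bias).** There is an unknown $\theta$ with $\|\theta\|\le1$ such that
$$|r_t(x)-\tilde r_t(x)-\theta^\top x|\le\epsilon_t\le 1\quad\text{for all }t\text{ and }x\in\mathcal X_t,$$
and $\sum_t\epsilon_t\le\Delta$ for a known $\Delta$.

The main case is $\Delta=0$. The regret is
$$\mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\sup_{x\in\mathcal X_t}r_t(x)-r_t(x_t)\Big].$$
Patients are *oblivious* if their sequence is fixed in advance. By conditioning, this covers i.i.d. patients. They are *adaptive* if patient $t$ may depend on rounds $1,\dots,t-1$. In both cases they may depend on $\theta$.

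**Proposition 1 (Selection Is Not Enough).** *There is an i.i.d. instance with $d=1$ and $\Delta=0$ on which the unaided expert has regret $T/4$. So does every algorithm that chooses the option itself, even if it knows $\theta$ and $\mathcal X_t$ and sees the expert's unaided proposal.*

*Proof.* Let $\mathcal X_t=\{0,1\}$, $\theta=1$ and $r_t(0)=0$, and let $r_t(1)=\pm1/2$ by a fair coin. The expert always proposes $0$. Each of these procedures therefore chooses independently of the coin and earns $0$ in expectation. The optimum earns $1/4$. ∎

On this instance the correction $s_t(x)=\theta x$ has zero regret. The task is to learn it.

### 3.2 Identifying the Bias

For the upper bounds, we pad the features so that $d\ge4$. We assume $T\ge d^2$, since the bounds are otherwise trivial. Let $L=\lceil\log_2T\rceil\ge4$.

Fix a patient and drop the index $t$. The function
$$h(w)=\max_{x\in\mathcal X}\ \tilde r(x)+w^\top x$$
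is convex and 1-Lipschitz. The expert's response $x$ to the linear correction with weights $w$ is a subgradient of $h$ at $w$, and
$$\tilde r(x)+\theta^\top x=h(w)+(\theta-w)^\top x.\tag{1}$$
Define the gap $D=h(\theta)-\tilde r(x)-\theta^\top x\ge0$. The regret of the round is at most $\min\{2,D\}+2\epsilon$.

A **probe** at a center $\mu$, with an invertible matrix $S$, announces the weights
$$w=\mu+R\,Sg.$$
Here $g$ is uniform on the sphere of radius $\sqrt d$, and $R$ is independent of $g$ with density $(1-\rho/L)^{L-1}$ on $\rho\in[0,L]$. After observing $x$ and $y$, the AI computes
$$\psi=\Big(1-\frac RL\Big)\Big(1-\frac2d\Big)+\frac Rd,\qquad \chi=R^2-2R\Big(1-\frac RL\Big),$$
$$u=S^\top x,\qquad m=\psi\,y\,g+\chi\,u.$$
The weights satisfy $0\le\psi\le L$ and $|\chi|\le L^2$. Let $H=\mathbb E[\psi\,gu^\top]$ and $W=\operatorname{tr}H$. These measure how much the decision responds to the probe.

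**Lemma 1 (Envelope Identity).** *The matrix $H$ is symmetric and positive semidefinite, and*
$$\mathbb E[m]=HS^{-1}(\theta-\mu)+\beta,\qquad\|\beta\|\le L\epsilon.$$

The term $\chi u$ cancels the effect of the expert's private information. Positive semidefiniteness ensures that the responses of different patients never cancel each other.

The next lemma relates regret to $W$. Let
$$\Psi(v)=h(\theta+v)+h(\theta-v)-2h(\theta).$$
This function is even, convex, nonnegative and 2-Lipschitz, with $\Psi(0)=0$.

**Lemma 2 (One-Step Bounds).** *Let $e=\mu-\theta$. Then:*

(a) $\mathbb E\min\{2,D\}\le\Psi(2e)+4LW+2/T$.

(b) *If $\|S^{-1}e\|\le1/2$, then* $\mathbb E\min\{2,D\}\le(24+4L)W+2/T$.

(c) $\mathbb E\,\Psi(Sg/2)\le\Psi(e)+12W$.

The main text gives proof sketches. Complete proofs are in Appendix A.

### 3.3 Envelope Correction and Regret Analysis

Throughout, $c>0$ is a sufficiently small absolute constant.

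> **Algorithm 1: Envelope Correction**
>
> Set $\eta=c/\big(L^3(\sqrt{dT}+\Delta)\big)$, $A_1=I/4$ and $\mu_1=0$. For $t=1,\dots,T$:
>
> 1. Probe at $\mu_t$ with $S_t=A_t^{-1}$.
> 2. Set $A_{t+1}=A_t+\eta\,\psi_tg_tx_t^\top$ and $\mu_{t+1}=\mu_t+\eta A_{t+1}^{-1}m_t$.
>
> If $A_t$ ever becomes singular, announce zero from then on.

Each round takes $O(d^2)$ arithmetic operations.

**Theorem 1 (Adaptive Patients).** *For adaptive patients, Algorithm 1 satisfies*
$$\mathsf{Regret}(T)=O\big((d^{3/2}\sqrt T+d\Delta)\log^5T\big).$$

**Proof Sketch:** By Lemma 1, $A_t(\mu_t-\theta)$ is a martingale up to the model error. Its norm stays below $1/2$, so Lemma 2(b) applies. Each round increases $\log|\det A_t|$ by about $\eta W_t$ in expectation, which bounds $\sum_tW_t$ by $\tilde O(d/\eta)$. □

## 4 Minimax-Optimal Correction

### 4.1 Layered Algorithm

Algorithm 1 keeps its error about $\sqrt d$ times smaller than its perturbation. For oblivious patients, the error can be as large as the perturbation, provided that it is spread out in the same way. To arrange this we use $L$ layers, each of which supplies the center for the next. Within a layer, separate rounds determine the shape of the perturbation and the estimate of $\theta$.

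The algorithm also *vetoes* options on which an estimated bias is implausibly large. To veto the options outside a closed set $\mathcal K$, it subtracts $2\|w\|+7$ from their correction. Since $|\tilde r_t|\le3$, the expert then optimizes over $\mathcal X_t\cap\mathcal K$, or over $\mathcal X_t$ if that intersection is empty. Lemmas 1 and 2 apply to this effective feasible set.

> **Algorithm 2: Layered Envelope Correction**
>
> Set $\eta=c/\big(L^3(\sqrt T+\Delta)\big)$, $U=1000$, $\lambda=4/U^2$, $\kappa=2L$ and $\pi_\ell=2^{\ell-1}/(2^L-1)$.
>
> Each layer $\ell\in[L]$ has its own variables, initialized as $P=\lambda I$, $V=0$, and $(A^j,v^j)=(\lambda I,0)$ for $j\in[L]$. For $t=1,\dots,T$:
>
> 1. Set $\mu^1=0$. For each $\ell<L$, use the variables of layer $\ell$ to compute
> $$\nu_0=0,\qquad\nu_j=\nu_{j-1}+P^{-1}(v^j-A^j\nu_{j-1})\quad(j\in[L]),\qquad\mu^{\ell+1}=\nu_L.$$
> 2. Draw a layer $\ell\sim\pi$ and a role uniformly from $\{\mathsf P,\mathsf V,1,\dots,L\}$. The remaining steps use the variables of this layer.
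> 3. Choose $S$, by a fixed measurable rule, so that $S^\top PS=I$ and $S^\top VS$ is diagonal with nonincreasing entries.
> 4. Probe at $\mu^\ell$ with $S$, vetoing the options outside
> $$\mathcal K^\ell=\{x:|x^\top\mu^k|\le U\kappa\text{ for all }k\le\ell\}.$$
> 5. Define the symmetric matrix $X$ by $X_{ik}=X_{ki}=\psi g_iu_k$ for $i\le k$. Then update according to the role:
>    - Role $\mathsf P$: add $\eta S^{-\top}XS^{-1}$ to $P$.
>    - Role $\mathsf V$: add $S^{-\top}X^2S^{-1}$ to $V$.
>    - Role $j$: add $\eta\psi S^{-\top}gx^\top$ to $A^j$, and add $\eta S^{-\top}(m+\psi g\,x^\top\mu^\ell)$ to $v^j$.
>
> A layer stops updating $P$ and $V$ once $P\succeq\lambda I/2$ fails.

Because $H$ is symmetric, $X$ is an unbiased estimate of it. The ordering in step 3 limits further variance in the directions where $V$ is already large.

### 4.2 Regret Analysis

**Theorem 2 (Oblivious Patients).** *For oblivious patients, Algorithm 2 satisfies*
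$$\mathsf{Regret}(T)=O\big((d\sqrt T+d\Delta)\log^7T\big).$$

**Proof Sketch:** We first show that $P$ approximates the accumulated response matrix within a constant factor in every direction. Step 1 is then a contraction. Given the history of $P$, its output error is dominated by $Sg/8$ on all even convex test functions, up to a negligible remainder. By Lemma 2(c), the cost $\Psi(2e)$ falls by a factor of four from one layer to the next, apart from a multiple of $W$. The frequencies of the layers only double, so the total is governed by the $W$ terms. A determinant argument bounds these. □

**Theorem 3 (Lower Bounds).** *Let $\Delta=0$, let the noise be standard Gaussian, and let $T$ exceed an absolute constant. For every $d\ge1$ and every algorithm:*

(a) *some oblivious instance has* $\mathsf{Regret}(T)=\Omega(\min\{T,d\sqrt T\})$;

(b) *some adaptive instance has* $\mathsf{Regret}(T)=\Omega(\min\{T,d^{3/2}\sqrt{T/\log T}\})$.

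**Proof Sketch:** Part (a) is inherited from linear bandits. For (b), each feasible set consists of a small ball at a random location and one more distant option. That option lies in the direction of the learner's current posterior error, so it has high reward. Gaussian isoperimetry shows that no correction is likely to rank it above the entire ball. The learner therefore receives only the little information that the ball provides. □

Together, the three theorems determine both minimax rates up to logarithmic factors.

## 5 Conclusion and Future Work

An AI can correct a privately informed expert at the regret rate of a linear bandit, while competing with the best option for every patient. Adaptively chosen patients raise the rate by a factor $\tilde\Theta(\sqrt d)$.

The results are theoretical, and the constants and logarithms are not optimized. We do not claim that the term $d\Delta$ is optimal. The expert takes part in every round and accepts corrections at face value. Adapting to unknown $\Delta$, and handling experts who discount the AI's advice, remain open.

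## Appendix A: Proofs

We write $C$ for absolute constants that do not depend on $c$. The symbol $\mathbb E_t$ denotes expectation given the past and patient $t$.

For a unit vector $a$, the variable $a^\top g$ has variance one, is 1-sub-Gaussian, and satisfies $\mathbb E|a^\top g|\ge1/2$. An even convex function $\varphi$ is nondecreasing along rays from the origin. Conditioning on the sign of $v^\top g$ and applying Jensen's inequality therefore gives
$$\varphi(v)\le\mathbb E\,\varphi(2\|v\|g).\tag{2}$$

### A.1 Proof of Lemma 1

Let $f(v)=h(\mu+Sv)$. Then $u$ is a subgradient of $f$ at $Rg$. By (1),
$$\mathbb E[y\mid R,g]=f(Rg)-Rg^\top u+u^\top S^{-1}(\theta-\mu)+\delta,\qquad|\delta|\le\epsilon.$$
The third term contributes $HS^{-1}(\theta-\mu)$ to $\mathbb E[m]$. The last contributes $\beta=\mathbb E[\psi\delta g]$, and $|a^\top\beta|\le L\epsilon$ for every unit vector $a$. It remains to prove the claim about $H$ and the identity
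$$\mathbb E\big[\psi g\,(f(Rg)-Rg^\top u)+\chi u\big]=0.\tag{3}$$

The vector $Rg$ has a density, so $u=\nabla f(Rg)$ almost surely. By mollification and dominated convergence, we may assume that $f$ is smooth and convex.

Let $B(\rho)$ be the average of $\nabla f$ over the centered ball of radius $\rho\sqrt d$. The divergence theorem gives $\mathbb E[gf(\rho g)]=\rho B(\rho)$. Applied to each partial derivative of $f$, it shows that $\mathbb E[g\nabla f(\rho g)^\top]$ is $\rho$ times the average Hessian over that ball. Since $\psi\ge0$, the matrix $H$ is symmetric and positive semidefinite.

Differentiate $\mathbb E[gf(\rho g)]=\rho B(\rho)$ and the polar formula $\rho^dB(\rho)=d\int_0^\rho z^{d-1}\mathbb E\nabla f(zg)\,dz$. This gives
$$\mathbb E\big[g\,(f(\rho g)-\rho g^\top\nabla f(\rho g))\big]=-\rho^2B'(\rho),\qquad\mathbb E\nabla f(\rho g)=B(\rho)+\frac\rho dB'(\rho).$$
Let $q$ be the density of $R$, and put $\phi(\rho)=\rho^2(1-\rho/L)^L$. The weights were chosen so that
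$$q\chi=-\phi',\qquad q\psi\rho^2=\phi-\rho\phi'/d.$$
Hence the left side of (3) equals
$$-\int_0^L\Big[\Big(\phi-\frac{\rho\phi'}d\Big)B'+\phi'\Big(B+\frac\rho dB'\Big)\Big]d\rho=-\int_0^L(\phi B)'\,d\rho=0.\qquad∎$$

### A.2 Proof of Lemma 2

Let $k(\rho)=\mathbb E[g^\top u\mid R=\rho]$. Monotonicity of subgradients makes $k$ nondecreasing. Convexity gives $\rho k(\rho)\ge\mathbb Ef(\rho g)-f(0)\ge0$. Also $W=\mathbb E[\psi k(R)]$ and $\psi\ge(1-R/L)/2$. Therefore
$$W\ge\frac{k(1)}2\int_1^L(1-\rho/L)^Ld\rho\ge\frac{k(1)}{12},\qquad\text{so}\qquad\mathbb Ef(g)-f(0)\le12W.\tag{4}$$

The subgradient inequality gives $h(\mu+e)\ge h(w)+x^\top(e-RSg)$. Together with (1), this yields
$$D=h(\theta)-h(w)+x^\top(e+RSg)\le h(\mu-e)+h(\mu+e)-2h(w)+2Rg^\top u.$$
Put $\Gamma=h(\mu+e)+h(\mu-e)-2h(\mu)\ge0$. By Jensen's inequality, $\mathbb E[D\mid R]\le\Gamma+2Rk(R)$. When $R\le L/2$ we have $2R\le4L\psi$, and $\Pr(R>L/2)=2^{-L}\le1/T$. Thus
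$$\mathbb E\min\{2,D\}\le\Gamma+4LW+2/T.$$

For (a), convexity gives $\Psi(2e)-\Gamma=h(\theta-2e)+2h(\theta+e)-3h(\theta)\ge0$.

For (b), apply (2) to $\varphi(v)=f(v)+f(-v)-2f(0)$. By (4), $\Gamma=\varphi(S^{-1}e)\le\mathbb E\varphi(g)\le24W$.

For (c), convexity gives $2h(\theta+Sg/2)\le h(\mu+Sg)+h(\theta-e)$. By the symmetry of $g$ and (4),
$$\mathbb E\Psi(Sg/2)\le12W+h(\mu)+h(\theta-e)-2h(\theta)=12W+\Psi(e).\qquad∎$$

### A.3 Proof of Theorem 1

Let $N_t=A_t(\mu_t-\theta)$. Then $\|N_1\|\le1/4$ and
$$N_{t+1}=N_t+\eta\,(m_t+\psi_tg_tu_t^\top N_t).$$
We use this recursion as the definition of $N_{t+1}$ if $A_{t+1}$ is singular. Let $\tau$ be the first time at which $\|N_t\|>1/2$ or $\sigma_{\min}(A_t)<1/8$. For $t<\tau$ we have $\|u_t\|\le8$. We show that $\Pr(\tau\le T)\le2/T$.

*The error stays small.* By Lemma 1, the increment of $N_t$ has conditional mean $\eta\beta_t$. The norms of these means sum to at most $\eta L\Delta\le1/8$. Before $\tau$, the increment has norm at most $\eta\big(L\sqrt d(5+|\xi_t|)+8L^2\big)$. So the centered increments $Z_t$, stopped at $\tau$, satisfy $(\mathbb E\|Z_t\|^L)^{1/L}\le C\eta L^2\sqrt d$. Burkholder's inequality for martingales in a Hilbert space gives
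$$\Big(\mathbb E\max_{t\le T}\Big\|\sum_{n\le t}Z_n\Big\|^L\Big)^{1/L}\le CL\Big(\sum_{t\le T}(\mathbb E\|Z_t\|^L)^{2/L}\Big)^{1/2}\le Cc\le\frac1{16}.$$
By Markov's inequality, this maximum is at most $1/8$ with probability at least $1-2^{-L}$. In that case $\|N_t\|\le1/2$ for all $t\le\tau\wedge T$.

*The matrix stays invertible.* Fix a unit vector $a$. For $t<\tau$, let $\hat a=A_ta/\|A_ta\|$. Then
$$\|A_{t+1}a\|\ge\hat a^\top A_{t+1}a=\|A_ta\|+\eta\psi_t(\hat a^\top g_t)(x_t^\top a).$$
The last term has conditional mean $\eta\|A_ta\|\,\hat a^\top H_t\hat a\ge0$, and its absolute value is at most $\eta L|\hat a^\top g_t|$. By the maximal inequality for sub-Gaussian martingales, $\|A_ta\|\ge3/16$ for all $t\le\tau\wedge T$, except with probability $\exp(-1/(C\eta^2L^2T))$.

We always have $\|A_t\|\le T$. Take a union bound over a $1/(16T)$-net of the sphere of size at most $(48T)^d$. With probability at least $1-1/T$, we get $\sigma_{\min}(A_t)\ge1/8$ for all $t\le\tau\wedge T$. Hence $\Pr(\tau\le T)\le2/T$.

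*The regret.* For $t<\tau$ we have $|\eta\psi_tg_t^\top u_t|\le8\eta L\sqrt d\le1/2$. Thus
$$\log|\det A_{t+1}|-\log|\det A_t|=\log(1+\eta\psi_tg_t^\top u_t)\ge\eta\psi_tg_t^\top u_t-64\eta^2L^2d.$$
Summing and taking expectations gives
$$\eta\,\mathbb E\sum_{t\le T,\ t<\tau}W_t\le d\log(4T)+1.$$
Since $S_t^{-1}(\mu_t-\theta)=N_t$, Lemma 2(b) applies before $\tau$. The regret is therefore at most $CdL^2/\eta+2\Delta+6$. ∎

### A.4 Proof of Theorem 2

We begin with a matrix tail bound in which the normalization grows over time.

**Lemma 3.** *Let $B_1\preceq B_2\preceq\cdots$ be positive definite $d\times d$ matrices, and let $F_t,Y_t$ be symmetric. Suppose that $B_t$ and $F_t$ are determined before round $t$, and that $Y_t$ is revealed in round $t$. Write $[M]_t=B_t^{-1/2}MB_t^{-1/2}$. If $\mathbb E_t\exp[Y_t]_t\preceq I+[F_t]_t$ for all $t$, then*
$$\Pr\Big(\sum_{n<t}(Y_n-F_n)\not\preceq aB_t\Big)\le d\,t\,e^{-a}.$$

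*Proof.* Let $M_t=\sum_{n<t}(Y_n-F_n)$. Lieb's theorem states that $A\mapsto\operatorname{tr}\exp(M+\log A)$ is concave on positive definite matrices. With Jensen's inequality and $\log A\preceq A-I$, it gives
$$\mathbb E_t\operatorname{tr}\exp[M_{t+1}]_t\le\operatorname{tr}\exp[M_t]_t.$$
Passing from $[\cdot]_t$ to $[\cdot]_{t+1}$ is a congruence by a contraction. By Ostrowski's theorem, this multiplies each ordered eigenvalue by a number in $[0,1]$. It therefore increases the trace exponential by at most $d$. Hence $\mathbb E\operatorname{tr}\exp[M_t]_t\le dt$, and Markov's inequality finishes the proof. ∎

**The shape of the perturbation.** Put $a=10L$, $\alpha=100a$ and $b=2L^2U^2$. For small $c$,
$$\alpha\eta\sqrt{bT}\le1/200.\tag{5}$$
If $P\succeq\lambda I/4$, then $\|S\|\le U$ and $\|X\|^2\le bd$, so an update shrinks $P$ by at most a factor of two. The stopping rule thus ensures that $P\succeq\lambda I/4$ always holds.

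For a diagonal matrix $Y$ with nonnegative nonincreasing entries,
$$\mathbb E\operatorname{tr}(YX^2)\le\mathbb E\sum_{i\le k}2Y_{ii}\psi^2g_i^2u_k^2\le b\operatorname{tr}Y.\tag{6}$$
This bound has no factor of $d$, which is the reason for the definition of $X$.

Fix a layer $\ell$ and let $p=\pi_\ell/(L+2)$. In every round, whether or not the layer is drawn, let $S_t,H_t,W_t$ refer to the probe that it would make. Let $I_t^j$ be the set of rounds before $t$ with layer $\ell$ and role $j$. Define
$$\mathsf H_t=S_t^{-\top}H_tS_t^{-1},\qquad\bar P_t=\lambda I+\eta p\sum_{n<t}\mathsf H_n,\qquad K_t^j=\lambda I+\eta\sum_{n\in I_t^j}\mathsf H_n.$$
Let $\mathcal D_\ell$ be the event that, for all $t\le T$ and $j\in[L]$,
$$0.97\bar P_t\preceq P_t\preceq1.03\bar P_t,\qquad0.97\bar P_t\preceq K_t^j\preceq1.03\bar P_t.\tag{7}$$

**Lemma 4.** *We have $\Pr(\mathcal D_\ell)\ge1-T^{-2}$. On $\mathcal D_\ell$, we have $\|P_t\|\le2T$ for all $t\le T$, and $\pi_\ell\sum_tW_t\le CdL^2/\eta$.*

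*Proof.* Let $\tau$ be the first time at which (7) or $V_t\preceq2abT\,P_t$ fails.

*Step 1: bounding $V_t$.* Let $\Sigma=S_t^\top V_tS_t/(2bT)$ and $\Phi_t=\operatorname{tr}e^\Sigma$. For $t<\tau$, the matrix $\Sigma$ is diagonal with nonincreasing entries in $[0,a]$.

Under role $\mathsf V$, the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ gives
$$\Phi_{t+1}\le\operatorname{tr}\big(e^\Sigma(I+X^2/(bT))\big).$$
By (6), its expectation is at most $(1+1/T)\Phi_t$.

Under role $\mathsf P$, we have $\Phi_{t+1}=\operatorname{tr}\exp((I+\eta X)^{-1}\Sigma)$. The Lieb–Thirring inequality states that $\operatorname{tr}(AB)^k\le\operatorname{tr}(A^kB^k)$ for positive semidefinite $A,B$ and integers $k\ge1$. Applying it to each term of the exponential series gives
$$\Phi_{t+1}\le\sum_i\big[\exp\big(\Sigma_{ii}(I+\eta X)^{-1}\big)\big]_{ii}.$$
For $0\le v\le a$ and $|z|\le1/(4a)$, we have $e^{v/(1+z)}\le e^v(1-vz+4a^2z^2)$. Moreover, $\mathbb EX_{ii}=H_{ii}\ge0$. By (5) and (6), the expectation of $\Phi_{t+1}$ is at most $(1+4a^2\eta^2b)\Phi_t\le(1+1/T)\Phi_t$.

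In all other cases $\Phi_t$ is unchanged. Since $\Phi_1=d$, the maximal inequality for nonnegative supermartingales shows that $V_t\preceq2abT\,P_t$ for all $t\le\tau\wedge T$, except with probability $3de^{-a}$.

*Step 2: proving (7).* We apply Lemma 3 with $B_t=\bar P_t$, setting $Y_t=F_t=0$ for $t\ge\tau$.

Let $\hat H=S_t^{-\top}XS_t^{-1}$. Take $Y_t=\pm\alpha\eta\hat H$ when this layer has role $\mathsf P$, take $Y_t=-4\alpha^2\eta^2\hat HP_t^{-1}\hat H$ when it has role $\mathsf V$, and take $Y_t=0$ otherwise. Put
$$Z=\alpha\eta[\hat H]_t,\qquad Z'=\alpha^2\eta^2[\hat HP_t^{-1}\hat H]_t.$$
By (5) and (7), $\|Z\|\le0.01$, $\|4Z'\|\le1$ and $Z'\succeq Z^2/2$. Hence
$$e^{\pm Z}\preceq I\pm Z+Z^2,\qquad e^{-4Z'}\preceq I-2Z'\preceq I-Z^2.$$
The two roles have the same probability and use the same probe distribution. So the $Z^2$ terms cancel in expectation, and we may take $F_t=\pm\alpha\eta p\,\mathsf H_t$. Lemma 3, Step 1 and (5) give, for $t\le\tau\wedge T$,
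$$\pm(P_t-\bar P_t)\preceq0.01\bar P_t+4\alpha\eta^2V_t\preceq0.01(\bar P_t+P_t).$$

Next take $Y_t=\pm\alpha\eta\mathsf H_t$ when this layer has role $j$, and zero otherwise. Since $0\preceq\alpha\eta[\mathsf H_t]_t\preceq0.01I$, we may take $F_t=\alpha\eta p(\pm1+0.01)\mathsf H_t$. This gives $\pm(K_t^j-\bar P_t)\preceq0.02\bar P_t$.

By a union bound, all these inequalities hold for every $t\le\tau\wedge T$, except with probability $(3+(2L+2)T^2)de^{-a}\le T^{-2}$. They imply (7), so they force $\tau>T$.

*Step 3: consequences.* On $\mathcal D_\ell$,
$$\|\mathsf H_t\|=\|S_t^{-\top}\mathbb E[\psi gx^\top]\|\le L\|P_t\|^{1/2}\le2L\|\bar P_t\|^{1/2}.$$
Thus $\|\bar P_t\|^{1/2}$ grows by at most $\eta L$ per round, and $\|\bar P_{T+1}\|\le T$. Also,
$$\eta pW_t\le2\eta p\operatorname{tr}(\bar P_t^{-1}\mathsf H_t)\le4\log\frac{\det\bar P_{t+1}}{\det\bar P_t}.$$
Summing gives $\eta p\sum_tW_t\le4d\log(T/\lambda)$. ∎

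**Convex domination.** For a random vector $\zeta$, write $\zeta\prec(\sigma,\delta)$ if
$$\mathbb E\varphi(\zeta)\le\mathbb E\varphi(\sigma g)+\delta$$
for every even convex 1-Lipschitz function $\varphi$. Put $\omega=e^{-\kappa^2/2}$. We use the following rules.

- **(D1)** Under addition of random vectors, the parameters add, whatever the dependence. This follows from convexity with weights proportional to the two values of $\sigma$.
- **(D2)** A fixed vector $v$ satisfies $v\prec(2\|v\|,0)$, by (2). Also, adding any random vector $\zeta'$ can be absorbed by increasing $\delta$ by $\mathbb E\|\zeta'\|$.
- **(D3)** Multiplication by a fixed square matrix $M$ multiplies both parameters by $\|M\|$. This holds because every contraction is an average of orthogonal matrices.
- **(D4)** If $\zeta\prec(\sigma,\delta)$ and $\|v\|\le1$, then $\mathbb E(|v^\top\zeta|-\kappa\sigma)_+\le\sigma\omega+\delta$. This follows from the sub-Gaussian tail of $v^\top g$.
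- **(D5)** Let $Y_n$ be independent random signs, or independent copies of $g$. If $M_n$ are fixed vectors or matrices, respectively, with $\sum_n\|M_n\|^2\le\sigma^2$, then $\sum_nM_nY_n\prec(2\kappa\sigma,\,2\sigma d\omega)$.

To prove (D5), view $Y_n$ as the rescaled direction of a standard Gaussian. The conditional mean of that Gaussian given $Y_n$ is a multiple of $Y_n$ with coefficient at least $1/2$. Jensen's inequality and comparison of Gaussian covariances give $\mathbb E\varphi(\sum M_nY_n)\le\mathbb E\varphi(2\sigma\gamma)$, where $\gamma\sim N(0,I_d)$. Now truncate the length of $\gamma$ at $\kappa\sqrt d$ and use $\mathbb E(\|\gamma\|-\kappa\sqrt d)_+\le\sum_i\mathbb E(|\gamma_i|-\kappa)_+\le d\omega$.

**The estimation error.** Fix a maximizer $x_t^*$ of $\tilde r_t(x)+\theta^\top x$ over $\mathcal X_t$. Let $\mathcal E_\ell$ be the event that $\mathcal D_1,\dots,\mathcal D_\ell$ hold and $x_t^*\in\mathcal K_t^\ell$ for all $t\le T$.

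Let $\mathcal G_\ell$ be the $\sigma$-field generated by:

- the layers and roles of all $T$ rounds;
- all randomness of the rounds in layers below $\ell$;
- all randomness of the rounds in layer $\ell$ with role $\mathsf P$ or $\mathsf V$.

Because patients are oblivious, $\mathcal G_\ell$ determines $\mathcal E_\ell$ and all the centers, matrices $P_t$ and $S_t$, and effective feasible sets of layer $\ell$. Given $\mathcal G_\ell$, the remaining rounds of layer $\ell$ are independent probes.

**Lemma 5.** *Let $\ell<L$ and $t\le T$. Conditionally on $\mathcal G_\ell$, on the event $\mathcal E_\ell$,*
$$P_t^{1/2}(\mu_t^{\ell+1}-\theta)\prec(1/8,\,T^{-4}).$$

*Proof.* Write $P=P_t$, $\zeta_j=P^{1/2}(\nu_j-\theta)$ and $M_n=P^{-1/2}S_n^{-\top}$. By (7), $\|M_n\|\le2$ for $n<t$. For $n\in I_t^j$, put
$$\varrho_n=y_n+(\mu_n^\ell-\nu_{j-1})^\top x_n,\qquad Z_n=\eta M_n(\psi_n\varrho_ng_n+\chi_nu_n).$$
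Step 1 of the algorithm reads $\zeta_j=\zeta_{j-1}-\lambda P^{-1/2}\nu_{j-1}+\sum_nZ_n$.

The vector $\nu_{j-1}$ depends only on rounds with roles below $j$. Given it, the $Z_n$ are independent. By Lemma 1, their means are
$$\bar Z_n=-\eta P^{-1/2}\mathsf H_nP^{-1/2}\zeta_{j-1}+\eta M_n\beta_n.$$
Therefore
$$\zeta_j=\big(I-P^{-1/2}K_t^jP^{-1/2}\big)\zeta_{j-1}+\Big(\eta\sum_nM_n\beta_n-\lambda P^{-1/2}\theta\Big)+\sum_n(Z_n-\bar Z_n).\tag{8}$$
By (7), the matrix in the first term has norm at most $0.1$. The second term is a fixed vector of norm at most $2\eta L\Delta+\lambda U\le0.005$.

Suppose that $\zeta_{j-1}\prec(\sigma,\delta)$. We bound the third term of (8). The veto gives $|x_n^\top\mu_n^\ell|\le U\kappa$, so
$$|\varrho_n|\le2+|\xi_n|+U\kappa+|(P^{-1/2}x_n)^\top\zeta_{j-1}|.$$
Let $\bar\varrho_n$ be $\varrho_n$ clipped to $[-Q,Q]$, where $Q=2U\kappa(1+\sigma)$. Since $x_n$ is independent of $\zeta_{j-1}$, rule (D4) gives
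$$\mathbb E|\varrho_n-\bar\varrho_n|\le\omega+U(\sigma\omega+\delta).$$

By symmetrization, replacing the third term by $2\sum_n\varepsilon_nZ_n$, with independent random signs $\varepsilon_n$, can only increase the expectation of a convex function. We split this sum into three parts.

1. The first is $2\eta\sum_n\varepsilon_n\psi_n\bar\varrho_nM_ng_n$. Condition on everything except the signs. The expectation of a convex function is convex and even in each coefficient $\psi_n\bar\varrho_n$, so we may replace each coefficient by $LQ$. Then (D5) applies to the independent vectors $\varepsilon_ng_n$.
2. The second is $2\eta\sum_n\varepsilon_n\chi_nM_nu_n$. Rule (D5) applies conditionally to the signs, with $\|\chi_nM_nu_n\|\le2L^2U$.
3. The remainder comes from clipping. Its expected norm is at most $4\eta TL\sqrt d\,\big(\omega+U(\sigma\omega+\delta)\big)$.

The first two parts have combined first parameter at most $C\eta L^3\sqrt T(1+\sigma)$. For small $c$, and using $d\le\sqrt T$, the third term of (8) is thus dominated with parameters
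$$\Big(\frac{1+\sigma}{100},\ \frac T2\big((1+\sigma)\omega+\delta\big)\Big).$$

By (D1)–(D3), we get $\zeta_j\prec(\sigma_j,\delta_j)$ with
$$\sigma_j=\frac{\sigma_{j-1}}4+\frac1{32},\qquad\delta_j=T\delta_{j-1}+\frac T2(1+\sigma_{j-1})\omega.$$
Lemma 4 and (D2) allow the starting values $\sigma_0=3\sqrt T$ and $\delta_0=0$. Hence $\sigma_L\le3T^{-3/2}+1/24\le1/8$, and $\delta_L\le T^{L+1}e^{-2L^2}\le T^{-4}$. ∎

**Completing the proof.** First we show that the veto rarely removes $x_t^*$. Suppose that $|x_t^{*\top}\mu_t^{\ell+1}|>U\kappa$. Then the vector $v=P_t^{-1/2}x_t^*/U$, which has norm at most one, satisfies $|v^\top\zeta_L|>\kappa/8+1$. By Lemma 5 and (D4), this has conditional probability at most $2T^{-4}$ on $\mathcal E_\ell$. Together with Lemma 4, this gives $\Pr(\mathcal E_\ell^c)\le2LT^{-2}\le2/T$ for every $\ell$.

Let $\Psi_t^\ell$ be the function $\Psi$ for the effective feasible set of layer $\ell$ in round $t$. Put $e_t^\ell=\mu_t^\ell-\theta$, and define
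$$q_\ell=\pi_\ell\,\mathbb E\Big[\mathbf 1_{\mathcal E_\ell}\sum_t\Psi_t^\ell(2e_t^\ell)\Big],\qquad\bar W_\ell=\pi_\ell\,\mathbb E\Big[\mathbf 1_{\mathcal E_\ell}\sum_tW_t^\ell\Big]\le CdL^2/\eta.$$
On $\mathcal E_{\ell+1}$, the effective sets of layers $\ell$ and $\ell+1$ are nested and both contain $x_t^*$. Hence $\Psi_t^{\ell+1}\le\Psi_t^\ell$ there.

The function $\Psi_t^\ell$ is determined by $\mathcal G_\ell$, and $P_t^{-1/2}g$ has the same law as $S_tg$. Also $\Psi(v/2)\le\Psi(v)/2$. Lemma 5 and Lemma 2(c) therefore give, on $\mathcal E_\ell$,
$$\mathbb E\big[\Psi_t^\ell(2e_t^{\ell+1})\mid\mathcal G_\ell\big]\le\mathbb E_g\Psi_t^\ell(S_tg/4)+4UT^{-4}\le\tfrac14\Psi_t^\ell(2e_t^\ell)+6W_t^\ell+4UT^{-4}.$$
Since $\pi_{\ell+1}=2\pi_\ell$, it follows that
$$q_{\ell+1}\le\tfrac12q_\ell+12\bar W_\ell+4UT^{-3}.$$
We have $q_1\le4T\pi_1\le8$, so $q_\ell\le CdL^2/\eta$ for all $\ell$.

When $x_t^*$ is not vetoed, the gap $D$ for the effective set equals the gap for $\mathcal X_t$. The layer is drawn independently of the past, so Lemma 2(a) yields
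$$\mathsf{Regret}(T)\le\sum_{\ell=1}^L(q_\ell+4L\bar W_\ell)+2\Delta+6\le CdL^4/\eta.\qquad∎$$

### A.5 Proof of Theorem 3

For (a), let $\mathcal X_t$ be the unit ball, $\tilde r_t=0$ and $r_t(x)=\theta^\top x$. Every algorithm then induces a linear bandit policy. Theorem 24.2 of Lattimore and Szepesvári (2020) states that, for $d\le2T$, every such policy has regret at least $d\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=d^2/(48T)$. Apply it in a subspace of dimension $\min\{d,\lfloor\sqrt T\rfloor\}$.

For (b), we need the following lemma. Let $\mathbb B(z,\rho)$ be the closed ball with center $z$ and radius $\rho$.

**Lemma 6.** *Let $z,\zeta$ be independent $N(0,\sigma^2I)$ vectors, and let $z'=\sqrt{1-\alpha^2}\,z+\alpha\zeta$ with $0<\alpha\le1$. For every upper semicontinuous $s:\mathbb R^d\to\mathbb R$,*
$$\Pr\Big(s(z')>\max_{\mathbb B(z,\rho)}s\Big)\le\exp\Big(-\frac{\rho^2}{4\alpha^2\sigma^2}\Big).$$

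*Proof.* We can generate $(z,z')$ by adding two independent $N(0,\sigma_0^2I)$ vectors to a common Gaussian vector, where $\sigma_0^2=(1-\sqrt{1-\alpha^2})\sigma^2\le\alpha^2\sigma^2$. Condition on the common vector, so that $z$ and $z'$ are i.i.d.

Let $\Phi$ be the standard normal distribution function, and let $F(a)=\Pr(s(z)\ge a)$. Gaussian isoperimetry states that the $\rho$-neighborhood of a closed set of probability $p$ has probability at least $\Phi(\Phi^{-1}(p)+\rho/\sigma_0)$. Applying it to $\{s\ge a\}$ gives
$$\Pr\Big(\max_{\mathbb B(z,\rho)}s<a\Big)\le1-\Phi\big(\Phi^{-1}(F(a))+\rho/\sigma_0\big).$$
Now substitute $a=s(z')$. The variable $F(s(z'))$ stochastically dominates a uniform variable on $[0,1]$. So the required probability is at most $\Pr(\gamma_1-\gamma_2>\rho/\sigma_0)$, where $\gamma_1,\gamma_2$ are independent standard normals. This is at most $e^{-\rho^2/(4\sigma_0^2)}$. ∎

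If $d<300\log T$, part (b) follows from (a). Otherwise set
$$\sigma^2=\frac1{64d},\qquad\kappa=\sqrt{12\log T},\qquad\alpha=\min\Big\{1,\frac{d^{3/2}}{\kappa\sqrt T}\Big\},\qquad\rho=\kappa\sigma\alpha.$$
Then $\kappa\le\sqrt d/5$, $\rho\le1/4$ and $T\rho^2/d\le\sigma^{-2}$.

*An auxiliary process.* Draw $\theta,z_1,\dots,z_T$ independently from $N(0,\sigma^2I)$. Run the algorithm, letting $x_t$ maximize $s_t$ over $\mathbb B(z_t,\rho)$ under a fixed tie-breaking rule. Let $y_t=\theta^\top(x_t-z_t)+\xi_t$.

Let $\mathcal H_t$ consist of the algorithm's random seed and $(z_n,y_n)_{n<t}$. Given $\mathcal H_t$, the correction $s_t$ is fixed. The parameter $\theta$ is conditionally Gaussian, with some mean $\hat\theta_t$ and with precision
$$\Lambda_t=\sigma^{-2}I+\sum_{n<t}(x_n-z_n)(x_n-z_n)^\top.$$
Define
$$\zeta_t=\sigma\Lambda_t^{1/2}(\theta-\hat\theta_t),\qquad z_t'=\sqrt{1-\alpha^2}\,z_t+\alpha\zeta_t.$$
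Given $\mathcal H_t$, the vectors $z_t$ and $\zeta_t$ are independent $N(0,\sigma^2I)$. By Lemma 6, $\Pr(s_t(z_t')>s_t(x_t))\le T^{-3}$.

Since $\operatorname{tr}\Lambda_t\le2d\sigma^{-2}$, Jensen's inequality gives $\operatorname{tr}\Lambda_t^{-1/2}\ge d\sigma/\sqrt2$. Hence
$$\mathbb E\,\theta^\top(z_t'-x_t)\ge\alpha\sigma\,\mathbb E\operatorname{tr}\Lambda_t^{-1/2}-\rho\,\mathbb E\|\theta\|\ge\alpha\sigma^2d\Big(\frac1{\sqrt2}-\frac\kappa{\sqrt d}\Big)\ge\frac\alpha{128}.\tag{9}$$

Let $\mathcal B$ be the event that $s_t(z_t')>s_t(x_t)$ for some $t$, or that one of $\theta,z_t,z_t'$ has norm above $1/4$. Then
$$\Pr(\mathcal B)\le T^{-2}+(2T+1)e^{-d/2}\le2T^{-2}.$$

*The hard instance.* Compute $z_t'$ by the same formulas, and let patient $t$ have
$$\mathcal X_t=\mathbb B(z_t,\rho)\cup\{z_t'\},\qquad r_t(x)=\theta^\top(x-z_t),\qquad\tilde r_t(x)=-\theta^\top z_t.$$
The expert breaks ties in favor of the ball, and uses the rule above within it.

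As soon as $z_t$ or $z_t'$ would have norm above $1/4$, or after $z_t'$ has been chosen, switch permanently to trivial patients with $\mathcal X_t=\{0\}$ and zero rewards. If $\|\theta\|>1/4$, use the parameter $0$ and trivial patients throughout. For each value of $(\theta,z_1,\dots,z_T)$, this is a valid adaptive instance with $\Delta=0$.

Outside $\mathcal B$, the run on this instance coincides with the auxiliary process. On $\mathcal B$, its regret is nonnegative. Each variable $\theta^\top(z_t'-x_t)$ in the auxiliary process has second moment at most $C$. By (9) and the Cauchy–Schwarz inequality, the average regret is at least
$$\mathbb E\Big[\mathbf 1_{\mathcal B^c}\sum_t\theta^\top(z_t'-x_t)\Big]\ge\frac{\alpha T}{128}-CT\sqrt{\Pr(\mathcal B)}\ge\frac{\alpha T}{128}-C.$$
Since $\alpha T\ge\sqrt T$, this is $\Omega(\alpha T)$ once $T$ exceeds an absolute constant. Some value of $(\theta,z_1,\dots,z_T)$ attains at least the average. ∎

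## Appendix B: Discussion on Assumptions

**What Assumption 1 covers.** Suppose that the reward is $\theta_*^\top x+f_t(x)$, where $f_t$ is an arbitrary patient-specific effect known to the expert. If she uses the wrong weights $\theta_H$, then Assumption 1 holds with $\theta=\theta_*-\theta_H$ and $\Delta=0$, after scaling. Her choices do not change when a constant is added to $\tilde r_t$, so she need not know the patient's baseline outcome.

**Linear recourse bandits.** The reward model of Cao et al. (2024) is the case $\tilde r_t=0$. With $K$ separately parameterized treatments and $d_0$ features, we have $d=Kd_0$. Theorem 2 then exceeds their bound by a factor of $\sqrt K$, up to logarithms. Our optimality statements concern general feature sets in dimension $d$. We do not determine the optimal dependence on $K$ under this block structure.

**Inattentive experts.** Suppose that in some rounds the expert ignores the AI and picks an arbitrary option. Assume that these lapses are part of the patient sequence, so that they do not depend on the current correction. For those rounds, replace $\mathcal X_t$ by the chosen option. Theorems 1 and 2 then hold after adding only the expert's own regret in those rounds. The algorithms need not know when the lapses occur.
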